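# The Price of Unequal Penalties: Tight Regret Bounds for Mobile-Promotion Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mobile-promotion platform buys impressions in auctions whose win curves it must learn, and assigns them to campaigns that charge a penalty for every undelivered impression. Feng, Dawande, Janakiraman, and Qi showed that the optimal regret over $I$ seasons is $\Theta(\sqrt I)$ when all penalties are equal. We show that no policy extends this guarantee to unequal penalties.

Fix the season length, let each season's campaigns be revealed at its start, and suppose that penalties within a season differ by at most $\epsilon$. We measure regret against a clairvoyant that optimizes both bids and allocations. For smooth, log-concave, identifiable win curves, we give a randomized policy with regret $\mathcal O\big(\sqrt{I\log(2+\epsilon^4I)}\big)$. For $\epsilon\le1/16$, we prove a matching lower bound using one location, one unknown parameter, and two periods per season. On this instance, any fixed positive $\epsilon$ raises the minimax regret to $\Theta(\sqrt{I\log I})$.

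We obtain two further rates, each with a matching example for $\epsilon\le 1/16$. The explore-and-exploit policy of Feng et al., with allocations optimized for its estimates, has worst-case regret of order $\sqrt I+\epsilon I^{3/4}$. For a single well-separated win curve, the optimal order changes from $\log I$ to $\log I+\epsilon\sqrt I$.

**Keywords:** *online advertising, learning, allocation, minimax regret*

## 1 Introduction

A mobile-promotion platform promises advertisers a number of impressions and then buys those impressions on an ad exchange. Feng et al. (2023) introduced the problem of doing so while learning how likely each bid is to win. Their formulation lets the penalty for a missed impression vary across campaigns, but their main theorems assume a common penalty. We determine the cost of removing that assumption. The problem has the following features.

**The Demand Side:** Time is divided into seasons. Each season brings a list of campaigns, which we call its *calendar*. A campaign has a delivery window, a target, and a unit penalty. The *spread* of a calendar is its largest penalty minus its smallest.

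**The Supply Side:** Impressions arrive at random from several locations. A location's *win curve* gives the probability that a bid succeeds. The platform pays its winning bids and assigns each impression immediately.

**The Learning Component:** The win curves have unknown parameters. With equal penalties, it is optimal to serve the active campaign that ends first, whatever those parameters are. This rule is called First-End-First-Serve (FEFS). With unequal penalties, the best allocation can depend on the parameters, so it too must be learned.

**Overview of the Analysis:** An estimation error of size $r$ costs $\mathcal O(r^2)$ through the bids. We show that it costs a further $\mathcal O(\epsilon r)$ through the allocations when the spread is at most $\epsilon$. A calendar with three campaigns attains this second term. By varying that calendar, we make the platform pay to learn the same scalar parameter at many successive precisions.

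### 1.1 Our Contributions

The table gives worst-case orders of regret for a fixed season length.

| | Equal penalties (Feng et al.) | Spread at most $\epsilon$ |
|---|---|---|
| Best policy (Theorems 1 and 2) | $\sqrt I$ | $\sqrt{I\log(2+\epsilon^4I)}$ |
| Their policy BidAlloc, allocating optimally for its estimates (Theorem 3) | $\sqrt I$ | $\sqrt I+\epsilon I^{3/4}$ |
| Best policy, one well-separated win curve (Theorem 4) | $\log I$ | $\log I+\epsilon\sqrt I$ |

The upper bounds hold for arbitrary calendars under the win-curve assumptions of Feng et al. The lower bounds hold for $\epsilon\le1/16$ and two periods per season, on the linear win curves used in their own lower bounds. All constants are independent of $I$ and $\epsilon$.

Our main result is the lower bound in the first row. Together with the upper bound, it shows that a general $\mathcal O(\sqrt I)$ guarantee is possible exactly when $\epsilon=\mathcal O(I^{-1/4})$. The hard instance need not change with the horizon. For any fixed $\epsilon>0$ and any horizon-independent policy, one parameter and one infinite sequence of calendars force regret $\Omega(\sqrt{I\log I})$ for infinitely many $I$.

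Theorem A.5 of Feng et al. gives $\mathcal O(\sqrt I)$ regret with unequal penalties, but its clairvoyant must use the same prescribed allocation policy as the platform. Our clairvoyant chooses its allocations, so the results are consistent. Remark 1 shows that the two benchmarks can differ by $\Omega(\epsilon I)$.

The closest work in method is Li et al. (2019), who prove a $\sqrt{I\log I}$ lower bound for linear contextual bandits. We borrow their idea of geometrically growing signals combined with a nested choice of the parameter. In their model, the adversary limits information by choosing the available actions. Here an informative bid is always available. Our proof must therefore charge for the information the platform buys, and this produces the threshold $I^{-1/4}$.

Our policy uses the log-determinant randomization of Foster et al. (2020), action centering as in Krishnamurthy et al. (2018), and a projected least-squares update in the style of Hazan et al. (2007). The new ingredient in the upper bound is Lemma 3, a structural property of allocation rules that yields the sharp dependence on $\epsilon$.

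### 1.2 Other Related Work

Broder and Rusmevichientong (2012) establish square-root regret for parametric pricing, and logarithmic regret for well-separated demand curves. Their lower bound uses a price at which all candidate curves agree, a device that we also use. Keskin and Zeevi (2014) obtain square-root and logarithmic rates for linear demand. den Boer and Zwart (2015) obtain $\mathcal O(\log^2I)$ regret for repeated selling seasons with scarce inventory. These pricing models have no allocation decision. General model-based reinforcement learning (e.g., Ayoub et al. 2020) accommodates discrete decisions, but determines square-root rates only up to logarithmic factors.

## 2 Campaigns with Unequal Penalties

We use the static-arrival model of Feng et al. A season has $T$ periods. In each period, independently, an impression arrives from location $l\in\{1,\dots,L\}$ with known probability $q_l>0$. No impression arrives with probability $1-\sum_lq_l\ge0$.

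A calendar is a nonempty finite list of campaigns. Campaign $j$ has a window of consecutive periods, a positive integer target $W_j$, and a penalty $e_j\in[e^{\min},e^{\max}]$. The state $\boldsymbol c=(c_j)$ records the unmet targets. A campaign is *active* if the current period is in its window and $c_j\ge1$.

An *auction* occurs when an impression arrives while some campaign is active. The platform either abstains, or chooses an active campaign $j$ and a bid $b\in B=[b^{\min},b^{\max}]$, where $0<b^{\min}<e^{\min}$. It wins with probability $p_l(\gamma,b)$ and observes the outcome. A win reduces $c_j$ by one and yields *savings* $e_j-b$. The season's cost is $\sum_jW_je_j$ minus its savings, so we maximize savings.

The parameter $\gamma$ and the sequence of calendars are fixed in advance. A policy sees each calendar only when its season begins. Policies may randomize.

### 2.1 Win Curves

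The parameter $\gamma=(\gamma_1,\dots,\gamma_L)$ lies in a known product $\Gamma\subset\mathbb R^n$ of compact convex sets, and $p_l$ depends on $\gamma$ through $\gamma_l$.

**Assumption 1** *Each $p_l$ is twice continuously differentiable in $(\gamma,b)$, for $\gamma$ in a neighborhood of $\Gamma$ and $b\in B$. On $\Gamma\times B$, it satisfies $0<p_l<1$ and $\partial_bp_l>0$, and it is log-concave in $b$.*

**Assumption 2** *Each location $l$ has a known list of $m_l$ exploration bids. The vector $P(\gamma)$ of win probabilities at all these bids is injective on $\Gamma$, and its Jacobian has full column rank there.*

These are Assumptions 1 and 2 of Feng et al.; the rank condition is equivalent to a positive definite Fisher information matrix. We do not need their assumption that optimal bids are interior, although our lower-bound instances satisfy it.

The symbols $K$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $T$, the $q_l$, $B$, $e^{\min}$, $e^{\max}$, the win-curve families, and the exploration bids.

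### 2.2 Optimal Policy for the Clairvoyant Problem

Fix a calendar and $\gamma$. Let $U_t(\boldsymbol c)$ be the optimal expected savings from period $t$ onward, with $U_{T+1}=0$. The *value* of a win assigned to campaign $j$ is
$$v_{t,j}(\boldsymbol c)=e_j+U_{t+1}(\boldsymbol c-\boldsymbol 1_j)-U_{t+1}(\boldsymbol c),$$
where $\boldsymbol 1_j$ is the $j$th unit vector. The lemmas are proved in the appendices.

**Lemma 1** *For every active campaign, $v_{t,j}(\boldsymbol c)>b^{\min}$.*

The clairvoyant therefore never abstains. Put $H(\gamma,v)=\sum_lq_l\max_{b\in B}p_l(\gamma,b)(v-b)$. Then
$$U_t(\boldsymbol c)=U_{t+1}(\boldsymbol c)+H\Big(\gamma,\max_{j\text{ active}}v_{t,j}(\boldsymbol c)\Big),\tag{1}$$
with the last term omitted if no campaign is active.

**Regret:** A policy's regret is the clairvoyant's expected savings over $I$ seasons minus its own. Define the *loss* of action $(j,b)$ in an auction from location $l$ by
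$$\Delta=\max_{j'\text{ active},\,b'\in B}p_l(\gamma,b')(v_{t,j'}-b')-p_l(\gamma,b)(v_{t,j}-b).$$
For an abstention, the second term is zero. We have $0\le\Delta\le K$, and telescoping (1) gives
$$\text{Regret}=\mathbb E\sum_{\text{auctions}}\Delta.\tag{2}$$
A policy's *worst-case regret* is the supremum over $\gamma\in\Gamma$ and all sequences of calendars of spread at most $\epsilon$. Let $R^*(I,\epsilon)$ be the infimum of the worst-case regret over all policies.

### 2.3 The Cost of Acting on an Estimate

An *allocation rule* $a$ selects an active campaign at every $(t,\boldsymbol c)$ that has one. It is *optimal for $\gamma$* if it always attains the maximum in (1). For a given calendar, let $\mathcal A$ be the finite set of rules that are optimal for at least one parameter in $\Gamma$.

Let $\pi(a,\theta)$ be the single-season policy that never abstains, allocates by $a$, and otherwise bids optimally for parameter $\theta$. Write $J(a,\theta;\gamma)$ for its expected savings under $\gamma$, and put
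$$x(a,\theta)=\nabla_\gamma J(a,\theta;\gamma)\big|_{\gamma=\theta}.$$
The next two lemmas hold from any starting period and state. Part (i) of the first is essentially Lemmas A.14 and A.15 of Feng et al.

**Lemma 2** *Under Assumption 1, for every rule $a$ and all $\theta,\gamma\in\Gamma$:*

*(i) $0\le J(a,\gamma;\gamma)-J(a,\theta;\gamma)\le K\|\gamma-\theta\|^2$.*

*(ii) $\|x(a,\theta)\|\le K$ and $|J(a,\theta;\gamma)-J(a,\theta;\theta)-x(a,\theta)^\top(\gamma-\theta)|\le K\|\gamma-\theta\|^2$.*

**Lemma 3** *Under Assumption 1, if the spread is at most $\epsilon$, then $\|x(a,\theta)-x(a',\theta)\|\le K\epsilon$ for all $a,a'\in\mathcal A$ and $\theta\in\Gamma$.*

These lemmas separate the cost of a wrong bid from that of a wrong allocation.

**Lemma 4** *Under Assumption 1, if the spread is at most $\epsilon$, then an action that is optimal for $\theta$ has loss at most $K(\|\gamma-\theta\|^2+\epsilon\|\gamma-\theta\|)$ under $\gamma$.*

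## 3 Analysis of Unequal Penalties

Section 3.1 defines our policy, and Section 3.2 bounds its regret. Section 3.3 gives the matching lower bound. Throughout, $\Lambda=\log(2+\epsilon^4I)$.

### 3.1 Bidding and Allocation Policy

The policy first obtains a pilot estimate that is accurate enough for bidding. It then learns the differences between allocation rules by randomizing among them.

**Policy** PilotMix

**Input:** $I$ and $\epsilon$. Set $s=\lceil\sqrt I\rceil$ and $\lambda=\sqrt{I/\Lambda}$.

**Pilot Phase:** At each location, cycle through the exploration bids, allocating by FEFS. Stop at the end of the first season by which each bid has been used $s$ times. Let $\hat P$ contain the win frequencies in the first $s$ uses of each bid. Choose $\theta\in\Gamma$ to minimize $\|P(\theta)-\hat P\|$.

**Mixing Phase:** Number the subsequent seasons $i=1,2,\dots$. Initialize $\xi_1=0$ and $M_0=\sqrt I\,\mathrm{Id}$. In season $i$:

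1. For each $a\in\mathcal A$ of the current calendar, compute $u_a=J(a,\theta;\theta)$ and $x_a=x(a,\theta)$. Let $E$ be the span of the differences $x_a-x_{a'}$.

2. For a distribution $\mu$ on $\mathcal A$, let $\Sigma(\mu)$ be the covariance matrix of $x_a$. Choose $\mu_i$ to maximize
$$\sum_a\mu(a)\big(u_a+x_a^\top\xi_i\big)+\frac1\lambda\log\det\big(\Sigma(\mu)|_E\big).\tag{3}$$
The determinant is one if $E=\{0\}$.

3. Draw $a_i\sim\mu_i$ and follow $\pi(a_i,\theta)$. Let $y_i$ be the realized savings minus $u_{a_i}$, and let $w_i=x_{a_i}-\sum_a\mu_i(a)x_a$.

4. Set $M_i=M_{i-1}+w_iw_i^\top$. Let $\xi_{i+1}$ be the projection of
$$\xi_i+M_i^{-1}w_i\big(y_i-w_i^\top\xi_i\big)$$
onto $\Gamma-\theta$, in the norm $\|z\|_{M_i}=(z^\top M_iz)^{1/2}$.

The maximum in (3) exists because the objective is upper semicontinuous and is finite at the uniform distribution. We make no claim of computational efficiency.

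**Lemma 5** *Under Assumptions 1 and 2, the pilot phase contains at most $K\sqrt I$ auctions in expectation, and $\mathbb E\|\theta-\gamma\|^4\le K/I$.*

### 3.2 Upper Bound on the Regret Under PilotMix

**Theorem 1** *Under Assumptions 1 and 2, for all $I\ge1$ and $\epsilon\ge0$, the worst-case regret of* PilotMix *is at most $K\sqrt{I\log(2+\epsilon^4I)}$.*

**Proof of Theorem 1:** Extend the sequence of calendars indefinitely by repeating the last one. Losses are nonnegative, so it suffices to bound the regret of the entire pilot phase and of $I$ mixing seasons. The former is at most $K\sqrt I$ by Lemma 5.

Condition on the pilot phase. Put $\xi=\gamma-\theta$, $r=\|\xi\|$, $D_i=\xi-\xi_i$, and $\Sigma_i=\Sigma(\mu_i)$.

We first bound the regret of one season. Let $\bar x=\sum_a\mu_i(a)x_a$ and $\tilde x_a=x_a-\bar x$. Moving a fraction $\alpha$ of $\mu_i$ to rule $a$ changes the covariance to
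$$(1-\alpha)\Sigma_i+\alpha(1-\alpha)\tilde x_a\tilde x_a^\top.$$
The derivative of (3) in this direction is nonpositive at $\alpha=0$. With the inverse taken on $E$, this gives
$$u_a+x_a^\top\xi_i-\sum_{a'}\mu_i(a')\big(u_{a'}+x_{a'}^\top\xi_i\big)\le\frac{n-\tilde x_a^\top\Sigma_i^{-1}\tilde x_a}{\lambda}.$$
Add $\tilde x_a^\top D_i$ to both sides and use
$$\tilde x_a^\top D_i\le\frac1\lambda\tilde x_a^\top\Sigma_i^{-1}\tilde x_a+\frac\lambda4D_i^\top\Sigma_iD_i.$$
Writing $g_a=u_a+x_a^\top\xi$, we obtain
$$g_a-\sum_{a'}\mu_i(a')g_{a'}\le\frac n\lambda+\frac\lambda4D_i^\top\Sigma_iD_i.$$
By Lemma 2, $J(a,\theta;\gamma)=g_a+\rho_a$ with $|\rho_a|\le Kr^2$, and the clairvoyant's savings are at most $\max_{a\in\mathcal A}g_a+Kr^2$. The conditional regret of season $i$ is therefore at most
$$\frac n\lambda+\frac\lambda4D_i^\top\Sigma_iD_i+Kr^2.\tag{4}$$

We next bound the sum of the quadratic terms. The residual $y_i-w_i^\top\xi_i$ is bounded by $K$. Since $\xi\in\Gamma-\theta$, the projection does not increase the distance to $\xi$. Expanding the square gives
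$$\|D_{i+1}\|_{M_i}^2\le\|D_i\|_{M_{i-1}}^2-(w_i^\top D_i)^2-2(w_i^\top D_i)(y_i-w_i^\top\xi)+Kw_i^\top M_i^{-1}w_i.\tag{5}$$
Given the past and $a_i=a$, the mean of $y_i-w_i^\top\xi$ is $\bar x^\top\xi+\rho_a$. Also $\sum_a\mu_i(a)\tilde x_a=0$. Hence, given the past,
$$\begin{aligned}\mathbb E\big[(w_i^\top D_i)^2+2(w_i^\top D_i)(y_i-w_i^\top\xi)\big]&=D_i^\top\Sigma_iD_i+2\sum_a\mu_i(a)(\tilde x_a^\top D_i)\rho_a\\&\ge\tfrac12D_i^\top\Sigma_iD_i-Kr^4.\end{aligned}$$
Lemma 3 gives $\|w_i\|\le K\epsilon$. Since $w_i^\top M_i^{-1}w_i=1-\det M_{i-1}/\det M_i$, we have
$$\sum_{i=1}^Iw_i^\top M_i^{-1}w_i\le\log\frac{\det M_I}{\det M_0}\le n\log\big(1+K\epsilon^2\sqrt I\big)\le K\Lambda.$$
Sum (5), and now also take the expectation over the pilot phase. By Lemma 5,
$$\tfrac12\sum_{i=1}^I\mathbb E\big[D_i^\top\Sigma_iD_i\big]\le\sqrt I\,\mathbb Er^2+KI\,\mathbb Er^4+K\Lambda\le K\Lambda.$$
Summing (4) bounds the total regret by $K\sqrt I+nI/\lambda+K\lambda\Lambda\le K\sqrt{I\Lambda}$. ■

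Restarting the policy on blocks of $1,2,4,\dots$ seasons gives the same order without knowledge of $I$.

### 3.3 Lower Bounds on the Regret Under Any Policy

Take $T=2$ and one location, with any fixed arrival probability $q\in(0,1]$. We use two families of the form $p(\gamma,b)=p_0+\gamma(b-b_0)$.

| Instance | $p(\gamma,b)$ | $\Gamma$ | $B$ | $[e^{\min},e^{\max}]$ |
|---|---|---|---|---|
| U | $\frac12+\gamma(b-1)$ | $[\frac13,1]$ | $[\frac58,\frac{11}8]$ | $[\frac{15}8,\frac{17}8]$ |
| W | $-\frac12+\gamma b$ | $[1,\frac32]$ | $[\frac58,\frac78]$ | $[1,\frac98]$ |

Both satisfy Assumptions 1 and 2, with $p\in[1/8,7/8]$. In U, the bid $b=1$ is uninformative about $\gamma$.

These are the win curves of Theorems 2 and A.3 of Feng et al., with the parameter of W rescaled. Those theorems use a single one-period campaign per season and give, for $I\ge2$,
$$R^*(I,0)\ge\kappa\sqrt I\ \text{ in U},\qquad R^*(I,0)\ge\kappa\log I\ \text{ in W}.\tag{6}$$
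Their proofs average over a prior that does not depend on the policy, so they cover randomized policies. Abstaining does not help there, since one can instead bid $b^{\min}$ and ignore the outcome.

**Theorem 2** *In Instance U, there is a constant $\kappa>0$, depending only on $q$, for which the following statements hold.*

*(i) For all $I\ge2$ and $0\le\epsilon\le1/16$,*
$$R^*(I,\epsilon)\ge\kappa\sqrt{I\log(2+\epsilon^4I)}.$$

*(ii) Let $0<\epsilon\le1/16$. For every policy that does not depend on the horizon, there are a parameter and an infinite sequence of calendars of spread at most $\epsilon$ such that*
$$\limsup_{I\to\infty}\frac{\text{Regret after $I$ seasons}}{\sqrt{I\log I}}\ge\kappa.$$

The proof rests on a calendar whose optimal allocation switches at a chosen parameter value. In either instance, for $v\in[e^{\min},e^{\max}]$,
$$p(\gamma,b)(v-b)=h(\gamma,v)-\gamma\big(b-\beta(\gamma,v)\big)^2,\tag{7}$$
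where
$$\beta(\gamma,v)=\frac{v+b_0}2-\frac{p_0}{2\gamma},\qquad h(\gamma,v)=\frac\gamma4\Big(v-b_0+\frac{p_0}\gamma\Big)^2.$$
The bid $\beta(\gamma,v)$ lies in the interior of $B$.

For $\tau\in\Gamma$ and $[e,e+z]\subseteq[e^{\min},e^{\max}]$, define the calendar $\mathcal C(e,z,\tau)$ below. Each campaign has target one.

| Campaign | Window | Penalty |
|---|---|---|
| 1 | $\{1\}$ | $e+z-q\,[h(\tau,e+z)-h(\tau,e)]$ |
| 2 | $\{1,2\}$ | $e+z$ |
| 3 | $\{2\}$ | $e$ |

**Lemma 6** *The penalties of $\mathcal C(e,z,\tau)$ lie in $[e,e+z]$. Moreover:*

*(i) In period 1, the optimal campaign is 1 if $\gamma>\tau$ and 2 if $\gamma<\tau$. Choosing the other campaign, or abstaining, has loss at least $qz|\gamma-\tau|/32$.*

*(ii) In either period, a bid $b$ has loss at least $\frac13(b-\beta(\gamma,v))^2$ for some $v\in[e,e+z]$.*

Call the campaign that a policy would choose upon a period-1 arrival its *designated campaign*. If it would abstain, designate campaign 1. A *scenario* is a parameter together with a sequence of calendars.

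**Lemma 7** *Consider two scenarios with parameters $\gamma^+\ge\tau+\delta$ and $\gamma^-\le\tau-\delta$. Suppose their calendars agree through some season and include $N$ copies of $\mathcal C(e,z,\tau)$ up to that season. Let $X$ be data that determine the designated campaigns in these $N$ seasons, by the same function in both scenarios. Let $\mathcal K$ be the Kullback–Leibler divergence between the two laws of $X$, in either order. Then the two regrets incurred in these seasons sum to at least*
$$\frac{q^2}{64}Nz\delta\exp(-\mathcal K).$$
*Suppose further that $X$ consists of the policy's random seed, the arrivals, and the outcomes of bids determined by earlier components of $X$. Then, with the expectation under the first law,*
$$\mathcal K\le10(\gamma^+-\gamma^-)^2\,\mathbb E\sum_{\text{these bids}}(b-b_0)^2.\tag{8}$$

We explain how these lemmas lead to Theorem 2. Choose $e$ so that the optimal bids lie within $z$ of the uninformative bid. Over $N$ seasons, such bids reveal $\gamma$ only to precision $\delta\approx1/(z\sqrt N)$. A threshold at that distance costs about $Nz\delta\approx\sqrt N$, whatever the value of $z$.

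Now multiply $z$ by four and move the threshold four times closer to $\gamma$. The earlier data are too coarse for the new decision, so the platform pays $\sqrt N$ again. With $k$ stages, the total is $\sqrt{kI}$. The platform can buy precision of roughly $I^{-1/4}$ through deliberate exploration, so useful values of $z$ run from about $I^{-1/4}$ to $\epsilon$. This leaves room for order $\Lambda$ stages. Appendix C gives the proof.

**Remark 1 (Prescribed Allocations):** The allocation policies in Remark 5 of Feng et al. use only the current season's history. On $\mathcal C(2,\epsilon,1/2)$ in Instance U, with $0<\epsilon\le1/16$, their period-1 choice is wrong for one of $\gamma=1/2\pm1/8$. By Lemma 6, repeating this calendar gives regret at least $q^2\epsilon I/256$, however the bids are chosen. ■

**Remark 2 (Few Distinct Calendars):** The logarithmic factor requires changing calendars. Suppose at most $k$ distinct calendars occur, each with a bounded number of campaigns. Each then has a bounded number of rules on its reachable states.

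After the pilot phase, run a separate bandit algorithm for each calendar, with arms $\pi(a,\theta)$. The algorithm of Zimmert and Seldin (2021) has regret $\mathcal O(\sqrt{AN})$ after any number $N$ of rounds with $A$ arms and bounded rewards. Lemmas 2 and 5 and the Cauchy–Schwarz inequality then give total regret $\mathcal O(\sqrt{kI})$.

Conversely, a $k$-stage block in Appendix C uses only $k$ calendars. In Instance U, with $\epsilon\le1/16$ and at most three campaigns per calendar, the minimax order is thus $\sqrt{I\min\{k,\Lambda\}}$. ■

## 4 Two Further Consequences

### 4.1 The Policy BidAlloc

The policy BidAlloc of Feng et al. runs in cycles. Cycle $s$ explores until every exploration bid has been used $s$ times in total. It computes a maximum-likelihood estimate $\hat\gamma(s)$ from the first $s$ outcomes of each such bid, and uses that estimate for the next $Ls$ auctions. Their Lemma 3 shows that $\mathbb E\|\hat\gamma(s)-\gamma\|^2\le K/s$ under Assumptions 1 and 2.

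BidAlloc allocates by FEFS, so its regret can be linear by Remark 1. Let BidAlloc$^+$ be the natural repair: during exploitation, it chooses both the bid and the campaign optimally for $\hat\gamma(s)$, breaking ties in a fixed way.

**Theorem 3** *Under Assumptions 1 and 2, the worst-case regret of* BidAlloc$^+$ *is at most $K(\sqrt I+\epsilon I^{3/4})$. In Instance U, for $I\ge2$ and $\epsilon\le1/16$, it is at least $\kappa(\sqrt I+\epsilon I^{3/4})$.*

**Proof of Theorem 3:** At most $S=\lceil\sqrt{2IT}\rceil$ cycles contain auctions. They contain at most $S\sum_lm_l/q_l$ exploration auctions in expectation, as in the proof of Lemma 5. By Lemma 4, the regret is at most
$$KS+K\sum_{s=1}^SLs\Big(\frac1s+\frac\epsilon{\sqrt s}\Big)\le K\big(\sqrt I+\epsilon I^{3/4}\big).$$

For the lower bound, repeat $\mathcal C(2,\epsilon,1/2)$. Some campaign is always active, so the arrivals determine the timing of the cycles. The designated campaigns are therefore determined by the arrivals and the first $m=m_1S$ exploration outcomes, which we may generate in advance.

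Take $\gamma^\pm=1/2\pm\delta$ with $\delta=1/(8\sqrt m)$. By (8), $\mathcal K\le40\delta^2m<1$. Lemma 7 gives regret at least $\kappa\epsilon I/\sqrt m\ge\kappa\epsilon I^{3/4}$ in one scenario. Combining this with (6) completes the proof. ■

### 4.2 The Well-Separated Case

Suppose there is one location and $\gamma$ is scalar. Call the family *well separated* if $|\partial_\gamma p|$ is bounded away from zero on $\Gamma\times B$. Under Assumption 1, this follows from the Fisher-information condition in Assumption 5 of Feng et al. Instance W is well separated.

**Theorem 4** *For a well-separated family satisfying Assumption 1, and $I\ge2$,*
$$R^*(I,\epsilon)\le K(\log I+\epsilon\sqrt I).$$
*In Instance W, for $\epsilon\le1/16$, we also have $R^*(I,\epsilon)\ge\kappa(\log I+\epsilon\sqrt I)$.*

**Proof of Theorem 4:** Place any bid in the first auction. After $s$ bids $b_1,\dots,b_s$ with outcomes $d_1,\dots,d_s\in\{0,1\}$, choose $\theta_s\in\Gamma$ to minimize $|\sum_{u\le s}(d_u-p(\theta_s,b_u))|$. In the next auction, take an action optimal for $\theta_s$. Extend the calendars indefinitely, so that every $\theta_s$ is defined.

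The derivative $\partial_\gamma p$ has constant sign, so
$$\kappa s|\theta_s-\gamma|\le\Big|\sum_{u\le s}\big(p(\theta_s,b_u)-p(\gamma,b_u)\big)\Big|\le2\Big|\sum_{u\le s}\big(d_u-p(\gamma,b_u)\big)\Big|.$$
The last sum is a martingale with second moment at most $s/4$. Thus $\mathbb E(\theta_s-\gamma)^2\le K/s$. Lemma 4 bounds the regret by
$$K+K\sum_{s=1}^{IT}\Big(\frac1s+\frac\epsilon{\sqrt s}\Big)\le K(\log I+\epsilon\sqrt I).$$

For the lower bound, repeat $\mathcal C(1,\epsilon,5/4)$ and take $\gamma^\pm=5/4\pm1/(8\sqrt I)$. Let $X$ be the seed and the entire history. There are at most $2I$ bids, so (8) gives $\mathcal K\le2$. Lemma 7 yields regret at least $\kappa\epsilon\sqrt I$ in one scenario. Combine this with (6). ■

## 5 Concluding Remarks

Equal penalties let the platform allocate correctly without knowing the win curves. In the worst case, any fixed positive spread changes the order of the regret: from $\sqrt I$ to $\sqrt{I\log I}$ in general, and from $\log I$ to $\sqrt I$ for well-separated curves. Optimizing allocations within the existing exploration schedule does not attain the best rate.

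We have not optimized the dependence on the season length or treated campaigns that are revealed during a season. The proof of Theorem 2 also uses the fact that future calendars are hidden. Whether announcing all calendars in advance restores $\mathcal O(\sqrt I)$ regret is a question we leave open.

## Appendix A Proofs of Lemmas 1 Through 5

A season's savings are bounded in absolute value by $T\max\{e^{\max},b^{\max}\}$. All continuation savings and win values below therefore lie in a bounded interval that does not depend on the calendar.

**Proof of Lemma 1:** We show by backward induction that
$$U_t(\boldsymbol c)-U_t(\boldsymbol c-\boldsymbol 1_j)<e_j-b^{\min}\quad\text{whenever }c_j\ge1.$$
At $T+1$, this holds because $e_j>b^{\min}$.

In period $t$, let a platform in state $\boldsymbol c-\boldsymbol 1_j$ copy an optimal action for $\boldsymbol c$, and act optimally afterward. There is one exception: it abstains if that action selects $j$ and $c_j=1$.

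Condition on the arrival and on the outcome of the original action. If the exceptional bid wins, the two states coincide and the difference in savings is $e_j-b\le e_j-b^{\min}$. In every other case, the difference is $U_{t+1}(\boldsymbol c')-U_{t+1}(\boldsymbol c'-\boldsymbol 1_j)$ for some $\boldsymbol c'$ with $c'_j\ge1$. These other cases have positive probability and satisfy the strict bound by induction. ■

**Proof of Lemma 2:** We first study one auction. Put $\psi_l=b+p_l/\partial_bp_l$, so that
$$\partial_b\big[p_l(v-b)\big]=(\partial_bp_l)(v-\psi_l).$$
Log-concavity gives $\partial_b\psi_l\ge1$. Hence the maximizing bid $\beta_l(\gamma,v)$ is unique.

Write $b=\beta_l(\gamma,v)$, $b'=\beta_l(\theta,v')$, and $\rho=|v-v'|+\|\gamma-\theta\|$. If $b>b'$, optimality gives $\psi_l(\gamma,b)\le v$ and $\psi_l(\theta,b')\ge v'$, also when a bid is at the boundary. Since $\psi_l$ is Lipschitz,
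$$b-b'\le\psi_l(\gamma,b)-\psi_l(\gamma,b')\le K\rho.$$
By symmetry, $|b-b'|\le K\rho$ in all cases.

Let $\phi(y)=p_l(\gamma,y)(v-y)$ and $\hat\phi(y)=p_l(\theta,y)(v'-y)$. The derivative of $\phi-\hat\phi$ is bounded by $K\rho$. As $b'$ maximizes $\hat\phi$,
$$0\le\phi(b)-\phi(b')\le(\phi-\hat\phi)(b)-(\phi-\hat\phi)(b')\le K\rho^2.\tag{9}$$

For a fixed rule $a$, the optimal savings $U^a_t$ obey (1) with the campaign prescribed by $a$. The function $H$ is Lipschitz on bounded sets. By induction, $U^a_t$ and the associated win values are $K$-Lipschitz in the parameter. Telescoping this recursion along $\pi(a,\theta)$, and applying (9) in each of at most $T$ auctions, proves (i).

For (ii), hold $a$ and $\theta$ fixed. Then $J(a,\theta;\gamma)$ is a sum over at most $(2L+1)^T$ paths. Each term is a bounded amount of savings times a product of at most $T$ transition probabilities. These probabilities have uniformly bounded first and second derivatives in $\gamma$. Taylor's theorem on the convex set $\Gamma$ gives the claim. ■

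**Proof of Lemma 3:** We describe a state by the sets of future wins that it can absorb.

*Step 1: Feasible sets.* Let $\mathcal F_t(\boldsymbol c)$ consist of the sets $S\subseteq\{t,\dots,T\}$ whose periods can be assigned to campaigns, respecting the windows, with at most $c_j$ periods assigned to each $j$. This family is closed under taking subsets. It contains $\{t\}$ exactly when some campaign is active. For such a family $\mathcal F$, define
$$\mathcal F^-=\{S\in\mathcal F:t\notin S\},\qquad\mathcal F^+=\{S\setminus\{t\}:S\in\mathcal F,\ t\in S\}.$$
Then $\mathcal F_{t+1}(\boldsymbol c)=\mathcal F_t(\boldsymbol c)^-$. For each active $j$,
$$\mathcal F_{t+1}(\boldsymbol c-\boldsymbol 1_j)\subseteq\mathcal F_t(\boldsymbol c)^+.\tag{10}$$
Call $j$ *safe* if equality holds.

An active campaign $f$ that ends first is safe. To see this, consider a feasible assignment that sends $t$ to some $j\ne f$. If $f$ has spare capacity, move $t$ to $f$. Otherwise, exchange $t$ with a later period assigned to $f$. That period is in the window of $j$, because $j$ is active and ends no earlier than $f$.

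*Step 2: Equal penalties.* Fix the parameter, and consider all calendars whose penalties equal a common value $e$. We claim that $U_t(\boldsymbol c)$ is a function $G_t$ of $\mathcal F_t(\boldsymbol c)$ alone, and that $G_t$ is strictly increasing under inclusion.

At $T+1$, the only family is $\{\emptyset\}$. Suppose the claim holds at $t+1$. By (10), a safe campaign is optimal at $t$. Thus
$$G_t(\mathcal F)=G_{t+1}(\mathcal F^-)+H\big(\gamma,\,e+G_{t+1}(\mathcal F^+)-G_{t+1}(\mathcal F^-)\big),\tag{11}$$
with the last term omitted if $\{t\}\notin\mathcal F$. This proves the first assertion. For the second, let $\mathcal F'\subsetneq\mathcal F$ be two families that arise from states.

- If neither contains $\{t\}$, the induction hypothesis applies directly.
- If only $\mathcal F$ contains $\{t\}$, its first term in (11) is at least that of $\mathcal F'$. Its second term is positive by Lemma 1.
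- If both contain $\{t\}$, at least one of the inclusions $(\mathcal F')^\pm\subseteq\mathcal F^\pm$ is strict. The right side of (11) is an attained maximum of affine functions of $G_{t+1}(\mathcal F^-)$ and $G_{t+1}(\mathcal F^+)$. Their coefficients are the probabilities of no win and of a win, which are both positive. It is therefore strictly increasing in each argument.

This proves the claim. For fixed $T$ there are finitely many families, and each $G_t(\mathcal F)$ is continuous in $(\gamma,e)$. By compactness, there is $\eta>0$ such that
$$G_t(\mathcal F)-G_t(\mathcal F')\ge\eta$$
for all these strict inclusions, all $\gamma\in\Gamma$, and all $e\in[e^{\min},e^{\max}]$.

*Step 3: Small spreads force safe choices.* If $\epsilon\ge\eta/T$, the lemma follows from $\|x(a,\theta)\|\le K$. Assume that $\epsilon<\eta/T$, and let $e$ be the calendar's smallest penalty. Replacing every penalty by $e$ reduces the savings of each win by at most $\epsilon$. Thus
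$$0\le U_{t+1}(\boldsymbol c)-G_{t+1}(\mathcal F_{t+1}(\boldsymbol c))\le(T-1)\epsilon.$$
If $f$ is safe and $j$ is not, it follows that $v_{t,f}-v_{t,j}\ge\eta-T\epsilon>0$ for every parameter. Every rule in $\mathcal A$ therefore selects only safe campaigns.

*Step 4: Comparing gradients.* Fix $a\in\mathcal A$ and $\theta$. Let $U^a_t(\boldsymbol c)$ and $x_t(\boldsymbol c)$ be the continuation savings of $\pi(a,\theta)$ and their gradient in $\gamma$, both evaluated at $\gamma=\theta$. If $a$ selects $j$, put
$$v=e_j+U^a_{t+1}(\boldsymbol c-\boldsymbol 1_j)-U^a_{t+1}(\boldsymbol c),\qquad b_l=\beta_l(\theta,v).$$
Then $U^a_t(\boldsymbol c)=U^a_{t+1}(\boldsymbol c)+H(\theta,v)$. Differentiating with the bids held fixed gives
$$x_t(\boldsymbol c)=x_{t+1}(\boldsymbol c)+\sum_lq_l\Big[(v-b_l)\nabla_\gamma p_l(\theta,b_l)+p_l(\theta,b_l)\big(x_{t+1}(\boldsymbol c-\boldsymbol 1_j)-x_{t+1}(\boldsymbol c)\big)\Big].$$
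Consequently, the pair $Z_t=(U^a_t,x_t)$ satisfies
$$Z_t(\boldsymbol c)=\Psi_\theta\big(e_j,Z_{t+1}(\boldsymbol c),Z_{t+1}(\boldsymbol c-\boldsymbol 1_j)\big)$$
for a map $\Psi_\theta$ that does not depend on $a$. By Assumption 1 and the Lipschitz property of $\beta_l$, this map is Lipschitz on bounded sets, uniformly in $\theta$.

Define $\bar Z_{T+1}=0$ and
$$\bar Z_t(\mathcal F)=\Psi_\theta\big(e,\bar Z_{t+1}(\mathcal F^-),\bar Z_{t+1}(\mathcal F^+)\big).$$
When no campaign is active, both recursions simply carry over the next period's value. Because $j$ is safe, the two successor states have exactly the families $\mathcal F^-$ and $\mathcal F^+$. Since $|e_j-e|\le\epsilon$, backward induction yields
$$\|Z_t(\boldsymbol c)-\bar Z_t(\mathcal F_t(\boldsymbol c))\|\le K\epsilon.$$
The quantity $\bar Z_t$ does not depend on $a$, so the triangle inequality completes the proof. ■

**Proof of Lemma 4:** Start from the period and state of the auction, and put $r=\|\gamma-\theta\|$. Let $a^*$ be optimal for $\gamma$. Let $\hat a$ be optimal for $\theta$ and agree with the given action. Then $J(a^*,\theta;\theta)\le J(\hat a,\theta;\theta)$. By Lemmas 2 and 3,
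$$J(a^*,\gamma;\gamma)-J(\hat a,\theta;\gamma)\le\big(x(a^*,\theta)-x(\hat a,\theta)\big)^\top(\gamma-\theta)+Kr^2\le K(\epsilon r+r^2).$$
By (2), the left side is an expected sum of nonnegative losses. It is therefore at least $q_l$ times the loss of the given action at location $l$. Divide by $q_l$. ■

**Proof of Lemma 5:** Given the past, each auction comes from location $l$ with probability at least $q_l$. The expected number of pilot auctions is therefore at most $T+s\sum_lm_l/q_l$.

Next, $\|P(\theta')-P(\gamma')\|\ge\kappa\|\theta'-\gamma'\|$ for all $\theta',\gamma'\in\Gamma$. Otherwise, take a sequence of distinct pairs along which the ratio tends to zero. By compactness and injectivity, a subsequence of the pairs has a common limit. A limit of their normalized differences is then a unit vector in the kernel of the Jacobian, contrary to Assumption 2.

The definition of $\theta$ now gives $\kappa\|\theta-\gamma\|\le2\|\hat P-P(\gamma)\|$. Each coordinate of $\hat P$ is a mean of $s$ independent Bernoulli variables. Hence $\mathbb E\|\theta-\gamma\|^4\le K/s^2\le K/I$. ■

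## Appendix B Proofs of Lemmas 6 and 7

**Proof of Lemma 6:** We have $\partial_vh(\gamma,v)=p(\gamma,\beta(\gamma,v))\in(0,1)$. Hence the penalty of campaign 1 lies in $[e,e+z]$.

In period 2, the best win value is $e+z$ if campaign 2 is unfilled, and $e$ otherwise. The two period-1 values are therefore
$$v_{1,1}=e+z-q\,[h(\tau,e+z)-h(\tau,e)],\qquad v_{1,2}=e+z-q\,[h(\gamma,e+z)-h(\gamma,e)].$$
Both lie in $[e,e+z]$, and
$$v_{1,1}-v_{1,2}=\frac{qz}4\big(2(e-b_0)+z\big)(\gamma-\tau).$$
In both instances, $2(e-b_0)+z\ge1$.

Let $v^*$ be the best win value in an auction. By (7), the loss of $(j,b)$ is
$$\gamma\big(b-\beta(\gamma,v^*)\big)^2+p(\gamma,b)(v^*-v_{t,j}).$$
Since $\gamma\ge1/3$ and $p\ge1/8$, this proves both claims for bids. An abstention loses at least $\frac18(e-b^{\min})\ge3/64$, which exceeds the bound in (i). ■

**Proof of Lemma 7:** Consider one of the $N$ seasons, and let $A$ be the event that campaign 1 is designated. This event is independent of that season's period-1 arrival. By (2) and Lemma 6, the two regrets in the season sum to at least
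$$\frac{q^2z\delta}{32}\big[\mathbb P^+(A^c)+\mathbb P^-(A)\big].$$
The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) bounds the bracket below by $\frac12\exp(-\mathcal K)$. Summing over the seasons proves the first claim.

The divergence between Bernoulli laws with means $p,p'\in[1/8,7/8]$ is at most
$$\frac{(p-p')^2}{p'(1-p')}\le10(p-p')^2.$$
The seed and arrivals have the same law in both scenarios. The chain rule therefore gives (8). ■

## Appendix C Proof of Theorem 2

We work in Instance U. Let $0<\epsilon\le1/16$, and let $I$ and $k$ be positive integers with
$$2048^{k-1}\le\epsilon^4I.\tag{12}$$
An *$(I,k)$-block* has $k$ stages of $N=\lfloor I/k\rfloor$ seasons each. Its $j$th stage has the parameters
$$z_j=4^{j-1}\Big(\frac{k^3}I\Big)^{1/4},\qquad\delta_j=\frac{4^{1-j}}{16\,(kI)^{1/4}}.$$
Since $k^3\le8^{k-1}$, condition (12) gives $z_j\le\epsilon$. It also gives $k\le I$, so $N\ge I/(2k)$. Direct calculation shows that
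$$\delta_j\le\frac{z_j}{16},\qquad z_j\delta_j=\frac1{16}\sqrt{\frac kI},\qquad\delta_j^2\le\frac1{256\sqrt{kI}}.\tag{13}$$

A *schedule* is a single block or an infinite concatenation of blocks. In the latter case, we impose two conditions:

- The first $\delta$ of each block is at most a quarter of the last $\delta$ of the preceding block.
- At most $\sqrt I$ seasons precede an $(I,k)$-block.

Both conditions hold if the block sizes grow fast enough.

Number all stages of the schedule consecutively, so that $\delta_{j+1}\le\delta_j/4$ throughout. For signs $\sigma_j\in\{-1,1\}$, define
$$\gamma_\sigma=\frac12+\sum_j\sigma_j\delta_j,\qquad\tau_j=\frac12+\sum_{j'<j}\sigma_{j'}\delta_{j'},\qquad e^{(j)}=1+\frac1{2\tau_j}.$$
Scenario $\sigma$ has parameter $\gamma_\sigma$ and uses $\mathcal C(e^{(j)},z_j,\tau_j)$ in every season of stage $j$.

The numbers $\gamma_\sigma$ and $\tau_j$ lie within $\frac43\delta_1\le1/192$ of $1/2$. Hence $|e^{(j)}-2|<1/16$, and every scenario is admissible with spread at most $\epsilon$. The geometric decay gives
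$$\tfrac23\delta_j\le\sigma_j(\gamma_\sigma-\tau_j)\le\tfrac43\delta_j.\tag{14}$$
Our choice of $e^{(j)}$ ensures that $\beta(\tau_j,e^{(j)})=1$. For $v\in[e^{(j)},e^{(j)}+z_j]$, it follows that
$$|\beta(\gamma_\sigma,v)-1|\le\frac{z_j}2+\frac{|\gamma_\sigma-\tau_j|}{4\gamma_\sigma\tau_j}\le\frac{z_j}2+2\delta_j\le z_j.$$
By Lemma 6(ii), every bid in stage $j$ and its loss therefore satisfy
$$(b-1)^2\le6\Delta+2z_j^2.\tag{15}$$
This inequality charges the platform for any information beyond what the optimal bids supply.

**Lemma A.1** *Fix a policy, a schedule, and one of its $(I,k)$-blocks. Let $R(\sigma)$ be the regret in scenario $\sigma$ through the end of this block, and put $\kappa_0=10^{-6}q^2$. For independent uniform signs,*
$$\mathbb P_\sigma\big\{R(\sigma)>\kappa_0\sqrt{kI}\big\}\ge\tfrac14.$$

**Proof of Lemma A.1:** Let $\mathcal G=\{\sigma:R(\sigma)\le\kappa_0\sqrt{kI}\}$. For a stage $j$ of the block, let $R_j(\sigma)$ be the regret incurred in that stage. Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed.

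The scenarios $\sigma$ and $\sigma^j$ have identical calendars through stage $j$, and their parameters differ by $2\delta_j$. Let $X$ consist of the seed and the entire history through that stage.

Suppose that $\sigma\in\mathcal G$. There are at most two bids per season. Sum (15) over the seasons preceding the block and over its stages up to $j$. This gives
$$\mathbb E\sum(b-1)^2\le6R(\sigma)+4\sqrt I+4\cdot\frac{16}{15}Nz_j^2$$
in scenario $\sigma$. By (8) and (13), the divergence of the two laws of $X$ satisfies
$$\mathcal K\le40\delta_j^2\Big(6\sqrt{kI}+4\sqrt I+\frac{64}{15}Nz_j^2\Big)\le\frac{40}{256}\Big(6+4+\frac{64}{15}\Big)<3.$$
Lemma 7, together with (13) and (14), now yields
$$R_j(\sigma)+R_j(\sigma^j)\ge\frac{q^2}{64}\cdot\frac23Nz_j\delta_j\exp(-3)\ge\frac{q^2\exp(-3)}{3072}\sqrt{\frac Ik}\ge16\kappa_0\sqrt{\frac Ik}.\tag{16}$$

Assume, for a contradiction, that $\mathbb P_\sigma(\mathcal G)>3/4$. The event $\mathcal G_j=\{\sigma\in\mathcal G,\ \sigma^j\in\mathcal G\}$ then has probability at least $1/2$. It is invariant under reversal of the $j$th sign. Hence (16) gives
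$$\mathbb E_\sigma\big[R_j(\sigma)\mathbb 1_{\mathcal G}\big]\ge\tfrac12\mathbb E_\sigma\big[\big(R_j(\sigma)+R_j(\sigma^j)\big)\mathbb 1_{\mathcal G_j}\big]\ge4\kappa_0\sqrt{I/k}.$$
Summing over the $k$ stages gives $\mathbb E_\sigma[R(\sigma)\mathbb 1_{\mathcal G}]\ge4\kappa_0\sqrt{kI}$. This contradicts the definition of $\mathcal G$. ■

**Proof of Theorem 2:** (i) If $\epsilon^4I<1$, the claim follows from (6). Otherwise, use a single block with
$$k(I)=1+\big\lfloor\log_{2048}(\epsilon^4I)\big\rfloor\ge\kappa\log(2+\epsilon^4I).$$
Repeat its last calendar in any remaining seasons. By Lemma A.1, every policy has regret greater than $\kappa_0\sqrt{k(I)I}$ in some scenario.

(ii) Use an infinite schedule of $(I_r,k(I_r))$-blocks. By Lemma A.1 and the reverse Fatou inequality, with probability at least $1/4$ the regret through block $r$ exceeds $\kappa_0\sqrt{k(I_r)I_r}$ for infinitely many $r$. Fix a sequence of signs with this property. It specifies one parameter and one infinite sequence of calendars.

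Block $r$ ends by season $2I_r$, and regret is nondecreasing in the number of seasons. Also $k(I_r)/\log(2I_r)\to1/\log2048$. The required limit superior is therefore at least $\kappa_0/\sqrt{2\log2048}\ge\kappa_0/4$. ■
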